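\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assp}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dom}{\mathbb{R}^{d\times d}}
\newcommand{\Bs}{B^{\star}}
\newcommand{\Ds}{D^{\star}}
\newcommand{\Os}{\Omega^{\star}}

\title{Identifying Causal Structures from the Inverse Covariance Matrix via a Single Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise variances of a linear structural equation model (SEM) are known, its inverse covariance matrix determines its weighted directed acyclic graph (DAG). This is the main theorem behind the matrix decomposition method of \citet{dong2022}. We prove it in a few lines: for any wrong candidate, we exhibit a vector on which the quadratic form of the candidate exceeds the true one by a positive sum of squares. The proof uses no auxiliary lemma and eliminates no variables. It also applies to candidates with cycles, and with the decomposition equation relaxed to a matrix inequality. As a consequence, if the noise variances are known up to a common factor, the true DAG is the unique minimizer of a convex function over the matrices with zero diagonal.
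\end{abstract}

\section{Introduction}

Different causal models can produce the same correlations, so a method for causal discovery from observational data needs an identifiability result. In a linear SEM with weighted DAG $\Bs$ and diagonal noise covariance $\Os$, all second-order information is contained in the inverse covariance matrix
\begin{equation}\label{eq:dec}
\Theta=(I-\Bs)(\Os)^{-1}(I-\Bs)\T .
\end{equation}
The main theorem of \citet[Theorem~6]{dong2022} says that no other DAG supported within $\Theta$ satisfies this equation with the same $\Os$. For two DAGs with a common topological order, this is the uniqueness of the Cholesky factorization. The difficulty is that no common order is given.

\paragraph{Related work.}
\citet{peters2014} proved identifiability for Gaussian SEMs with equal noise variances. \citet{loh2014} allowed other noise distributions, with variances known up to a common factor. Their Lemma~25 states that if $Y$ and $Z$ are each permutation similar to a unit lower triangular matrix and $YY\T=ZZ\T$, then $Y=Z$. \citet{dong2022} obtain their theorem by rescaling \eqref{eq:dec} and citing this lemma, which contains the whole difficulty.

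A second line of work removes one variable at a time. \citet{ghoshal2018} find a sink from the diagonal of $\Theta$, read off its incoming weights and pass to a Schur complement. \citet{chen2019} find a source by comparing variances and condition on it; they also present the version with sinks. These inductions are the simplest earlier proofs that we know. For graphs that may have cycles, \citet{drton2023} give criteria for generic identifiability under equal variances.

\paragraph{Contributions.}
We refute a wrong candidate $B$ directly, without reconstructing the model. Let $v\T$ be the last nonzero row of $\Bs-B$ in a topological order of $\Bs$, and let $x\T$ be the row of $(I-\Bs)^{-1}$ with the same index. The proof consists of checking that
\[
x\T\big[(I-B)(\Os)^{-1}(I-B)\T-\Theta\big]x=v\T(\Os)^{-1}v>0 .
\]
This gives the theorem of \citet{dong2022} under weaker hypotheses (Theorem~\ref{thm:main}, proved in full in Appendix~\ref{app:main}). We then deduce that their optimization problems have only one feasible point once the noise variances are fixed correctly (Corollary~\ref{cor:feasible}), and that $\Bs$ has a convex characterization (Corollary~\ref{cor:convex}).

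\section{Background}

\subsection{Definitions and notation}

All matrices are real. The support of $B\in\dom$ is $\mathrm{E}(B)=\{(i,j):B_{ij}\neq0\}$, viewed as a set of edges $i\to j$. We call $B$ a DAG if these edges form no directed cycle, loops included. Equivalently, some relabeling of the nodes makes $B$ strictly upper triangular. In particular, a DAG satisfies $\diag(B)=0$.

We write $e_i$ for the $i$-th coordinate vector and $\|\cdot\|_2$ for the spectral norm. For symmetric matrices, $Y\preceq Z$ means that $x\T Yx\le x\T Zx$ for all $x$, and $Y\succ0$ means that $Y$ is positive definite. For a diagonal matrix $D\succ0$, put
\[
\varphi(B,D)=(I-B)D(I-B)\T .
\]

\subsection{Structural equation models}

A random vector $\mathbf X$ follows the linear SEM $(\Bs,\Os)$ if $\mathbf X=(\Bs)\T\mathbf X+\mathbf N$, where $\Bs$ is a DAG and the noise $\mathbf N$ has diagonal covariance $\Os\succ0$. Throughout, $\Ds=(\Os)^{-1}$. Since $\mathbf N=(I-\Bs)\T\mathbf X$, the inverse covariance matrix, or precision matrix, of $\mathbf X$ is $\Theta=\varphi(\Bs,\Ds)\succ0$.

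\citet{dong2022} work under the following faithfulness condition. We need it only in Corollary~\ref{cor:feasible}, to ensure that $\Bs$ lies in their search space.

\begin{assp}[\citealp{loh2014}]\label{assp:faith}
If two distinct nodes $i,j$ are adjacent or have a common child in $\Bs$, then $\Theta_{ij}\neq0$.
\end{assp}

\section{Uniqueness of the decomposition of the precision matrix}

\subsection{Matrix decomposition with known noise variances}

We first recall the decompositions in question.

\begin{definition}[\citealp{dong2022}]\label{def:S}
The set $\mathcal S(\Theta)$ of \emph{support-constrained decompositions} consists of the pairs $(B,D)$, with $D\succ0$ diagonal, such that
\[
\varphi(B,D)=\Theta,\qquad \diag(B)=0,\qquad \mathrm{E}(B)\subseteq\mathrm{E}(\Theta).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Theta$ be the precision matrix of a linear SEM $(\Bs,\Os)$. If $B\in\dom$ satisfies
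\[
\diag(B)=0\qquad\text{and}\qquad\varphi(B,\Ds)\preceq\Theta,
\]
then $B=\Bs$. In particular, every DAG $B$ with $(B,\Ds)\in\mathcal S(\Theta)$ equals $\Bs$.
\end{theorem}

The last sentence is Theorem~6 of \citet{dong2022}, where it is stated under Assumption~\ref{assp:faith}. The results of this section are proved in Appendix~\ref{app:proofs}.

\begin{remark}\label{rem:sharp}
The zero diagonal of $B$ is needed, since $B=2I-\Bs$ also solves $\varphi(B,\Ds)=\Theta$. The acyclicity of $\Bs$ is needed too: for $B_t=\left(\begin{smallmatrix}0&t\\-t&0\end{smallmatrix}\right)$ we have $\varphi(B_t,I)=\varphi(B_{-t},I)=(1+t^2)I$.
\end{remark}

\subsection{Consequences for constrained optimization}

The method of \citet{dong2022} minimizes a sparsity penalty over $\mathcal S(\Theta)$, and their algorithm holds $D$ fixed. One purpose of the penalty is to exclude solutions with cycles. For exact $\Theta$ and $D=\Ds$, Theorem~\ref{thm:main} shows that there are none.

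\begin{corollary}\label{cor:feasible}
Under Assumption~\ref{assp:faith}, we have $\{B:(B,\Ds)\in\mathcal S(\Theta)\}=\{\Bs\}$. Hence $\Bs$ is the unique minimizer of any objective over this set. If the noise variances are equal, then $\Ds=(\min_j\Theta_{jj})I$.
\end{corollary}

For the $\ell_0$ objective, this recovers Corollary~7 of \citet{dong2022} with $D$ fixed as in their proof, without its triangle-free hypothesis or its use of quasi-equivalence of graphs.\footnote{Uniqueness can fail if $D$ ranges over all positive diagonal matrices. For $d=2$, the single edge $B_{12}=b\ne0$ with $D=I$ gives the same $\Theta$ as the single edge $B_{21}=b/(1+b^2)$ with $D=\diag\big(1+b^2,\,1/(1+b^2)\big)$.}

The inequality in Theorem~\ref{thm:main} is a convex constraint on $B$. It leads to a characterization that also determines the scale of the noise.

\begin{corollary}\label{cor:convex}
Let $\Theta$ be the precision matrix of a linear SEM $(\Bs,\sigma^2\Omega_0)$, where $\sigma>0$ and $\Omega_0\succ0$ is diagonal. Then the convex problem
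\begin{equation}\label{eq:convex}
\underset{B\in\dom}{\text{minimize}}\quad\big\|\Theta^{-1/2}(I-B)\Omega_0^{-1/2}\big\|_2
\qquad\text{subject to}\quad\diag(B)=0
\end{equation}
has optimal value $\sigma$, and its only minimizer is $\Bs$.
\end{corollary}

Problem~\eqref{eq:convex} involves only $\Theta$ and $\Omega_0$. The corollary therefore includes the known identifiability of $(\Bs,\sigma)$ when the noise variances are equal or specified up to a common factor \citep{peters2014,loh2014,chen2019}.

\section{Discussion}

The closest arguments are those of \citet{ghoshal2018} and \citet[Section~3]{chen2019}. Each runs an induction on the number of variables, with three ingredients:
\begin{enumerate}
\item[(i)] a test that recognizes a sink or a source;
\item[(ii)] a proof that marginalizing over that node, or conditioning on it, leaves a model of the same kind;
\item[(iii)] a formula or a regression that recovers the weights of the removed edges.
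\end{enumerate}
Our proof keeps the sum of squares behind (i) and needs neither (ii) nor (iii). When the last wrong row belongs to a sink $i$ of $\Bs$, our vector is $e_i$, and the computation is the sink test of those papers; see \citet[Lemma~3]{chen2019}. The additional observation is that the same test works at any node, in the original matrix, once $e_i$ is replaced by the vector of total effects of that node, that is, by row $i$ of $(I-\Bs)^{-1}$. This vector gives weight zero to the earlier rows, and the later rows contain no error. One scalar equation then rules out an error in any outgoing weight of node $i$.

The tools themselves are familiar. Total effects and an extremal choice of node appear in the source test of \citet[Lemma~1]{chen2019}. Choosing an extremal offending row and comparing squared lengths is also the textbook way to show that a normal triangular matrix is diagonal. That choice is all that remains of the induction in our proof.

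We have not found the inequality form of Theorem~\ref{thm:main}, or Corollary~\ref{cor:convex}, stated in earlier work. We do not claim that they are beyond the reach of the elimination arguments; the point is that the shorter proof gives them with almost no further work.

\section{Conclusion and perspectives}

Given the noise variances, a single test vector separates any wrong candidate with zero diagonal from the true DAG. All statements here concern the exact precision matrix, and we make no claim about problem~\eqref{eq:convex} when $\Theta$ is estimated. Its stability needs a separate study: already for $\Bs=0$ and $\Os=I$, the matrix $B_t$ of Remark~\ref{rem:sharp} has an error of size $|t|$ but a residual of size only $t^2$. Sparsity and support constraints may well be useful in that setting.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

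\begin{proof}
Label the nodes so that $\Bs$ is strictly upper triangular, and suppose that $B\neq\Bs$. Let $v\T$ be the last nonzero row of $\Bs-B$, say row $i$. Both matrices have zero diagonal, so $v_i=0$.

Let $x\T$ be row $i$ of the unit upper triangular matrix $(I-\Bs)^{-1}$. Then $x_j=0$ for $j<i$ and $x_i=1$, while the rows of $\Bs-B$ with index $j>i$ vanish. Hence $x\T(\Bs-B)=v\T$, and so
\[
x\T(I-\Bs)=e_i\T,\qquad x\T(I-B)=(e_i+v)\T .
\]
Since $\Ds$ is diagonal, $e_i\T\Ds v=\Ds_{ii}v_i=0$. Therefore
\[
x\T\varphi(B,\Ds)x-x\T\Theta x=(e_i+v)\T\Ds(e_i+v)-e_i\T\Ds e_i=v\T\Ds v>0,
\]
which contradicts $\varphi(B,\Ds)\preceq\Theta$. The last assertion follows because $(B,\Ds)\in\mathcal S(\Theta)$ implies $\diag(B)=0$ and $\varphi(B,\Ds)=\Theta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:feasible}}

\begin{proof}
Assumption~\ref{assp:faith} gives $\mathrm{E}(\Bs)\subseteq\mathrm{E}(\Theta)$, so the set contains $\Bs$. By the first assertion of Theorem~\ref{thm:main}, it contains nothing else. If $\Ds=\delta I$, then $\Theta_{jj}=\delta\big(1+\sum_k(\Bs_{jk})^2\big)\ge\delta$, with equality when $j$ is last in a topological order.
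\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}

\begin{proof}
The matrix $M(B)=\Theta^{-1/2}(I-B)\Omega_0^{-1/2}$ is affine in $B$, so the problem is convex. Since $\Omega_0^{-1}=\sigma^2\Ds$,
\[
M(B)M(B)\T=\sigma^2\,\Theta^{-1/2}\varphi(B,\Ds)\,\Theta^{-1/2}.
\]
At $B=\Bs$ the right-hand side is $\sigma^2I$, so $\|M(\Bs)\|_2=\sigma$. If $\diag(B)=0$ and $\|M(B)\|_2\le\sigma$, then $M(B)M(B)\T\preceq\sigma^2I$, that is, $\varphi(B,\Ds)\preceq\Theta$. Theorem~\ref{thm:main} gives $B=\Bs$.
\end{proof}

\end{document}
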